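# The Limits of Variable Selection in High Dimensional Regressions with Endogenous Parameter Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variable selection when the regression coefficients and the conditional second moments of the covariates both change over time and may respond to past shocks. The number of signals has a known fixed bound, the number of covariates $N$ grows as a power of the sample size $T$, conditional moments are bounded, and small sets of covariates are not collinear. Let $\omega_\beta(h)$ and $\omega_\Sigma(h)$ be known bounds, nondecreasing and growing at most linearly, on the root mean square change of the two paths over $h$ periods. We show that the smallest average effect at which signals can be separated from all other covariates is of order

$$\sqrt{\frac{\log N}{T}}+\inf_{h\ge1}\left\{\frac{\min[\omega_\beta(h),\omega_\Sigma(h)]}{\sqrt h}+\omega_\beta(h)\,\omega_\Sigma(h)\right\}.$$

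This boundary is attained by averaging down-weighted estimates over the full sample. Its second term is an exact failure of identification, and falls to $\omega_\beta(1)\omega_\Sigma(1)$ if either path is known to be exogenous. When the paths share a bound that grows no faster than $\sqrt h$, the boundary has the order of $\sqrt{\log N/T}$ plus the minimax excess mean squared forecast error of a forecaster who knows the signals.

## 1 Introduction

Economic relationships often change because of what has happened in the recent past. Policy makers react to outcomes, agents revise their beliefs, and investors trade against patterns they have observed. Such reactions underlie the critique of Lucas (1976) and the learning models of Evans and Honkapohja (2001). They are also built into widely used specifications of time variation, such as those of Engle (2002) and Creal, Koopman and Lucas (2013), where today's parameters are functions of yesterday's shocks.

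The theory of variable selection has largely set this feedback aside. Chudik, Pesaran and Sharifvaghefi (2023), henceforth CPS, study the One Covariate at a Time Multiple Testing (OCMT) method of Chudik, Kapetanios and Pesaran (2018) under parameter instability. They show that OCMT with unweighted observations retains signals whose average effects are of order $T^{-\vartheta}$, for any $\vartheta<1/2$, and discards noise variables. They recommend that down-weighting be reserved for forecasting. Their analysis requires the coefficients to be independent of the covariates and the errors, and the conditional second moments of the covariates to be nonrandom. Covariates that are merely correlated with signals, called pseudo-signals, may be selected. Their estimated coefficients are shown to vanish when either the mean coefficients or the covariate moments are constant.

Other contributions impose different forms of stability. Kapetanios, Sarafidis and Ventouri (2026) remove pseudo-signals in regressions with constant coefficients. Wang and Honorio (2020) analyse the pooled Lasso when coefficients are drawn independently around a common mean. Zhang and Wu (2012), Kapetanios and Zikes (2018) and Yousuf and Ng (2021) treat slowly varying coefficients by local smoothing. To our knowledge, it is not known what any method can achieve when instability is endogenous.

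This paper answers that question, up to constant factors, for a bounded number of signals and under bounds on conditional moments and eigenvalues. The parameters may depend on the past in an arbitrary and unknown way, and only the size of their changes is restricted. We provide four main theorems.

The first two establish the boundary displayed in the abstract. Above it, a procedure based on down-weighted recursions selects the signals and excludes both noise variables and pseudo-signals. Below it, no procedure does so. In particular, a model in which a covariate has a zero coefficient at every date can generate exactly the same data as an exogenous model in which that covariate is a signal.

The third theorem locates the source of the loss. Feedback into one of the two paths costs nothing if the other is known to be exogenous. For paths with Hölder-type exponents $s_\beta$ and $s_\Sigma$, the whole range $\vartheta<1/2$ is then available if and only if $s_\beta+s_\Sigma\ge1/2$. With feedback into both paths the condition becomes $\max(s_\beta,s_\Sigma)\ge1/2$.

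The fourth theorem links selection to forecasting. If the two paths obey a common bound that is at least as rough as that of a random walk, the smallest selectable effect has the order of the usual sampling error plus the loss that instability causes in forecasting. In this case, down-weighting tuned by one-step-ahead losses is rate optimal at the selection stage.

Several ingredients come from earlier work.

- Constant gain recursions and their tracking errors are classical (Benveniste, Métivier and Priouret, 1990). Averaging of iterates is studied by Polyak and Juditsky (1992), and extrapolation over two gains by Dieuleveut, Durmus and Bach (2020). Our second recursion is related to the online decorrelation of Deshpande, Mackey, Syrgkanis and Taddy (2018).
- In fixed dimension, time averages of semimartingale parameters can be estimated at rate $T^{-1/2}$ even with leverage effects (Jacod and Rosenbaum, 2013). Mies (2022) treats time averages in locally stationary series. The estimator in Section 5.4 uses the first order correction found there and in Chernozhukov et al. (2018).
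- Rates that are products of two approximation errors are familiar for exogenous nuisance functions (Wang, Brown, Cai and Levine, 2008; Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009).
- It is well known that correlation between shocks can leave unobserved components unidentified (Watson, 1986), and that moving averages have non-fundamental representations (Lippi and Reichlin, 1994). Our lower bound uses this mechanism. We show that it determines the exact order of the selection boundary, so that no nonlinear form of feedback is more damaging.

Section 2 describes the model and Section 3 the selection procedure. Section 4 compares exogenous and endogenous instability in an example that can be solved exactly. Section 5 gives the assumptions and the main results, and Section 6 concludes. All proofs are in the theory supplement.

**Notations:** $C$ and $c$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions, on the growth rate of $N$, and on the tuning constant $\mu_0$ below. We write $f\asymp g$ if $cg\le f\le Cg$, and $a\wedge b=\min(a,b)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For a sequence $z_t$ we put $\|z_t\|_T^2=T^{-1}\sum_{t=1}^T\|z_t\|^2$. Parameter paths are held at their initial values for $t\le1$.

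## 2 Model specification under endogenous instability

The target variable is generated by

$$y_t=\sum_{i\in S}\beta_{it}x_{it}+u_t,\qquad t=1,2,\dots,T. \tag{1}$$

The investigator observes $y_t$ and $\mathbf x_t=(x_{1t},\dots,x_{Nt})'$. The unknown, nonrandom set of signals $S$ consists of the covariates whose coefficients are not identically zero. We put $\beta_{it}=0$ for $i\notin S$.

Let $\mathcal F_t$ be a filtration to which $(\mathbf x_t,u_t)$ is adapted. It may contain variables that the investigator does not observe. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and let

$$\boldsymbol\Sigma_t=(\sigma_{il,t})=\mathbb E_{t-1}(\mathbf x_t\mathbf x_t').$$

Both $\boldsymbol\beta_t$ and $\boldsymbol\Sigma_t$ are $\mathcal F_{t-1}$-measurable. We call a path *exogenous* if all of it is $\mathcal F_0$-measurable. This covers deterministic paths and paths drawn independently of the shocks. Unpredictable random coefficient noise that is independent of the covariates can be included in $u_t$.

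The amount of instability over $h$ periods is measured by

$$d_\beta(h)=\|\boldsymbol\beta_t-\boldsymbol\beta_{t-h}\|_T,\qquad d_\Sigma(h)=\max_{i,l}\|\sigma_{il,t}-\sigma_{il,t-h}\|_T .$$

A *modulus* is a nondecreasing function $\omega:\{1,2,\dots\}\to[0,1]$ such that $\omega(h)/h$ is nonincreasing. It may depend on $T$. For example, $\omega(h)=(\delta\sqrt h)\wedge1$ describes a random walk with steps of size $\delta$ that is kept in a bounded range. We bound $d_\beta$ and $d_\Sigma$ by moduli $\omega_\beta$ and $\omega_\Sigma$, and define

$$B(h)=\frac{\omega_\beta(h)\wedge\omega_\Sigma(h)}{\sqrt h}+\omega_\beta(h)\omega_\Sigma(h),\qquad \Delta=\inf_{h\ge1}B(h),\qquad \epsilon_T=\sqrt{\frac{\log N}{T}}. \tag{2}$$

In the spirit of CPS, the strength of a signal is its average effect, $\bar\beta_i=T^{-1}\sum_{t=1}^T\beta_{it}$. A selected set $\hat S$ succeeds at level $b>0$ on the event

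$$\mathcal A(b)=\Big\{\{i:|\bar\beta_i|\ge b\}\subseteq\hat S\subseteq S\Big\}.$$

On this event no pseudo-signal or noise variable is selected. If every signal has strength at least $b$, then $\hat S=S$.

We call $b_T^*$ the *selection boundary* of a class of models if two conditions hold. First, whenever $b_T/b_T^*\to\infty$, some procedure has $\Pr[\mathcal A(b_T)]\to1$ uniformly over the class. Second, for $b\le cb_T^*$ and large $T$, every procedure has $\Pr[\mathcal A(b)]\le2/3$ under some model in the class.

## 3 Down-weighting at the selection stage

Unweighted least squares can mistake a pseudo-signal for a signal even when change is slow and exogenous. Let $S=\{1\}$, let the covariates have unit variances, and let $\sigma_{12,t}=\beta_{1t}-1=\frac12\cos(2\pi t/T)$. The full sample population regression of $y_t$ on $x_{1t}$ and $x_{2t}$ then gives $x_{2t}$ the coefficient $1/8$. We therefore estimate locally first and average afterwards.

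For a set $A$ of covariates and $j\in A$, let $\mathbf x_{At}$ collect the covariates in $A$, and let $\boldsymbol\iota_j$ be the unit vector that picks out $j$. For a gain $\mu>0$, consider two recursions started at zero at $t=1$, with their time averages:

$$\text{(I)}\qquad \hat{\boldsymbol\beta}_{t+1}=\hat{\boldsymbol\beta}_t+\mu\,\mathbf x_{At}(y_t-\mathbf x_{At}'\hat{\boldsymbol\beta}_t),\qquad M(\mu)=\frac1T\sum_{t=1}^T\boldsymbol\iota_j'\hat{\boldsymbol\beta}_t,$$

$$\text{(II)}\qquad \hat{\mathbf v}_{t+1}=\hat{\mathbf v}_t+\mu(\boldsymbol\iota_j-\mathbf x_{At}\mathbf x_{At}'\hat{\mathbf v}_t),\qquad M(\mu)=\frac1T\sum_{t=1}^T\hat{\mathbf v}_t'\mathbf x_{At}y_t .$$

Both down-weight the past geometrically, with a memory of order $1/\mu$. Recursion (I) tracks the coefficients. Recursion (II) tracks a column of the inverse moment matrix of $\mathbf x_{At}$.

**The selection procedure.** Let $k$ be an upper bound on $|S|$.

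1. Choose the integer $h$ that minimizes $B(h)$ over $1\le h\le1/\epsilon_T$. Set $\mu=\mu_0/h$, where $\mu_0$ is a small constant. Use recursion (I) if $\omega_\beta(h)\ge\omega_\Sigma(h)$, and recursion (II) otherwise.

2. For each $A$ with $|A|\le2k+1$ and each $j\in A$, compute
$$\hat b_j(A)=2M(2\mu)-M(\mu). \tag{3}$$

3. For each covariate compute
$$\hat b_j=\max_{|A|\le k}\ \min_{|A'|\le k}\ \hat b_j(A\cup A'\cup\{j\}), \tag{4}$$
and select $\hat S=\{j:|\hat b_j|>b/2\}$.

Step 1 tracks the less stable of the two paths. Step 2 cancels a bias that is exactly proportional to $1/\mu$. What remains is the product of the tracking error and the movement of the other path. Step 3 is accurate as soon as the estimates are accurate for the sets that contain $S$.

The tracking error consists of a lag and of sampling noise of order $h^{-1/2}$. If the other path is exogenous, it cannot respond to this noise, and their product averages out. Under feedback it need not. This is the origin of the first term of $B(h)$.

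The procedure takes $O(N^{2k+1}T)$ operations. Its guarantees are unchanged if the search is confined to a data dependent set of covariates, such as one found by OCMT, provided that this set contains $S$.

## 4 Exogenous and endogenous instability compared

**Example 1.** Fix $0<\theta<1$ and let $\rho=\sqrt{(1-\theta)/(1+\theta)}$. Let $e_t$ and $u_t$ be independent sequences of independent $N(0,1-\theta)$ shocks, and consider the stationary solution of

$$x_t=m_t+e_t,\qquad y_t=m_t+u_t,\qquad m_{t+1}=\rho m_t-\frac{1-\rho^2}{2\rho}(e_t+u_t).$$

Given past shocks, $x_t$ and $y_t$ are independent. The coefficient of $x_t$ is thus zero at every date, while the intercepts drift against recent shocks. With $L$ the lag operator,

$$x_t+y_t=\frac{1-L/\rho}{1-\rho L}(e_t+u_t),\qquad x_t-y_t=e_t-u_t .$$

The filter has constant modulus $1/\rho$ on the unit circle. It follows that $(x_t,y_t)$ is an independent and identically distributed Gaussian sequence with unit variances and correlation $\theta$. The data are those of a stable regression with slope $\theta$.

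The next result shows that this example explains away the correlation with the least possible instability.

**Proposition 1.** *Let $(x_t,y_t)$ be adapted and serially uncorrelated, with zero means, unit variances and correlation $\theta\in(0,1)$. Suppose that $\mathbf m_t=\mathbb E_{t-1}(x_t,y_t)'$ is covariance stationary, and that the two components of $(x_t,y_t)'-\mathbf m_t$ are uncorrelated. Then*

$$\mathbb E\|\mathbf m_{t+1}-\mathbf m_t\|^2\ge4\theta(1-\rho),$$

*with equality in Example 1. If $\mathbf m_t$ is exogenous, the sharp lower bound is $4\theta$.*

For small $\theta$ the first bound is close to $4\theta^2$. Exogenous instability needs steps of order $\sqrt\theta$ to mimic an effect $\theta$, whereas feedback needs steps of order $\theta$. For $\theta=0.1$, the required root mean square steps of each intercept are about $0.45$ and $0.14$.

## 5 Limits of variable selection under endogenous instability

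Throughout, $N\asymp T^\kappa$ for some fixed $\kappa>0$, and $T$ is sufficiently large.

### 5.1 Assumptions

Fix an integer $k\ge2$ and constants $K\ge2$, $0<\lambda\le1/2$ and $K_q\ge1$, for $q=1,2,\dots$.

**Assumption 1 (Coefficients and errors).** (a) $|S|\le k$ and $\|\boldsymbol\beta_t\|\le K$. (b) $\boldsymbol\beta_t$ is $\mathcal F_{t-1}$-measurable. (c) $\mathbb E_{t-1}(x_{it}u_t)=0$ for all $i$ and $t$.

**Assumption 2 (Moments and eigenvalues).** (a) $\mathbb E_{t-1}|x_{it}|^q\le K_q$ and $\mathbb E_{t-1}|u_t|^q\le K_q$ for all $i$, $t$ and $q$. (b) Every principal submatrix of $\boldsymbol\Sigma_t$ of order at most $2k+1$ has smallest eigenvalue at least $\lambda$.

**Assumption 3 (Amount of instability).** $\mathbb E\,d_\beta^2(h)\le\omega_\beta^2(h)$ and $\mathbb E\,d_\Sigma^2(h)\le\omega_\Sigma^2(h)$ for all $h$, where $\omega_\beta$ and $\omega_\Sigma$ are moduli.

Let $\mathcal P$ be the class of models that satisfy these assumptions.

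Assumption 1(b) replaces the independence condition of CPS. No stationarity or mixing is required, the number of pseudo-signals is unrestricted, and a signal may be uncorrelated with the target. In other respects the assumptions are stronger than theirs. Orthogonality in Assumption 1(c) is exact, and the bounds in Assumption 2 are conditional and hold at each date. They allow bounded conditional heteroskedasticity, but generally exclude lagged dependent variables.

### 5.2 The selection boundary

**Theorem 1.** *Let $\mu_0$ be sufficiently small, depending only on $\kappa$ and the constants in Assumptions 1 and 2. For any moduli, any model in $\mathcal P$ and any $b>0$, the procedure of Section 3 satisfies*

$$\Pr[\mathcal A(b)]\ \ge\ \Pr\Big(\max_j|\hat b_j-\bar\beta_j|<\frac b2\Big)\ \ge\ 1-\frac{C(\epsilon_T+\Delta)}{b}-\frac{C}{T^2}. \tag{5}$$

The next theorem shows that neither term can be reduced, whatever the moduli.

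**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for any moduli.*

*(i) If $\Delta>0$, then $\mathcal P$ contains two models, $P_0$ and $P_1$, under which the observations have exactly the same distribution. Under $P_0$, $S=\{1\}$. Under $P_1$, $S=\{1,2\}$, both paths are exogenous, and $\bar\beta_2\ge c\Delta$ with probability at least $3/4$. In both models the data are bounded, $\beta_{1t}\ge1/4$, and $\mathbb E(u_t\mid\mathcal F_{t-1},\mathbf x_t)=0$.*

*(ii) If $b\le c(\epsilon_T+\Delta)/2$, every procedure has $\Pr[\mathcal A(b)]\le2/3$ under some model in $\mathcal P$.*

*Hence the selection boundary of $\mathcal P$ is $\epsilon_T+\Delta$.*

**Remark 1.** Part (i) is a statement about identification. If the moduli do not shrink with $T$, effects below $c\Delta$ cannot be selected uniformly over $\mathcal P$, however long the sample. Since $P_1$ is exogenous, a preliminary test of exogeneity cannot help.

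### 5.3 The role of feedback

We now strengthen and weaken Assumption 1(b).

**Theorem 3.** *(i) The subclass of $\mathcal P$ in which $\boldsymbol\Sigma_t$ is exogenous has selection boundary $\epsilon_T+\omega_\beta(1)\omega_\Sigma(1)$. So do the subclass in which $\boldsymbol\beta_t$ is exogenous and the intersection of the two.*

*(ii) If Assumption 1(b) is dropped, so that $\boldsymbol\beta_t$ may also depend on current and future shocks, the selection boundary is $\epsilon_T+\omega_\beta(1)$.*

Part (ii) includes bounded coefficients that vary with the current covariates, as in the bilinear model that CPS exclude.

**Corollary 1.** *Let $\omega_\beta(h)=(h/T)^{s_\beta}\wedge1$ and $\omega_\Sigma(h)=(h/T)^{s_\Sigma}\wedge1$, where $0<s_\beta,s_\Sigma\le1$. In the classes of Theorems 2 and 3, uniformly consistent selection at level $T^{-\vartheta}$ is possible if $\vartheta<\vartheta^*$ and impossible if $\vartheta>\vartheta^*$, where $\vartheta^*$ is as follows.*

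| Form of instability | $\vartheta^*$ |
|---|---|
| A given path is exogenous | $\frac12\wedge(s_\beta+s_\Sigma)$ |
| Both paths may respond to past shocks | $\frac12\wedge\dfrac{s_\beta+s_\Sigma}{1+2(s_\beta\wedge s_\Sigma)}$ |
| Coefficients may respond to current shocks | $\frac12\wedge s_\beta$ |

*In the second case $\vartheta^*=1/2$ if and only if $\max(s_\beta,s_\Sigma)\ge1/2$.*

For $s_\beta=s_\Sigma=1/4$ the three exponents are $1/2$, $1/3$ and $1/4$. For random walk moduli with step sizes $\delta_\beta,\delta_\Sigma\le1$, the instability terms in the three cases are of order $\delta_\beta\delta_\Sigma$, $\delta_\beta\wedge\delta_\Sigma$ and $\delta_\beta$.

### 5.4 Selection and forecasting

Consider a forecaster who knows $S$ and uses coefficients $\mathbf b_t$ computed from the observations up to $t-1$. The minimax excess mean squared forecast error is

$$R_T=\inf_{(\mathbf b_t)}\ \sup_{\mathcal P}\ \frac1T\sum_{t=1}^T\mathbb E\big[(y_t-\mathbf b_t'\mathbf x_{St})^2-u_t^2\big].$$

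We compare $R_T$ with the selection boundary, using a version of the procedure that chooses its own gains. Let $\mathcal H$ be the set of powers of two in $[1,1/\epsilon_T]$. For each $A$ and $j$, choose the gains of recursions (I) and (II) from $\{\mu_0/h:h\in\mathcal H\}$ to minimize, respectively,

$$\frac1T\sum_{t=1}^T(y_t-\mathbf x_{At}'\hat{\boldsymbol\beta}_t)^2\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\big[(\mathbf x_{At}'\hat{\mathbf v}_t)^2-2\boldsymbol\iota_j'\hat{\mathbf v}_t\big]. \tag{6}$$

Then replace (3) by

$$\hat b_j(A)=\frac1T\sum_{t=1}^T\big[\boldsymbol\iota_j'\hat{\boldsymbol\beta}_t+\hat{\mathbf v}_t'\mathbf x_{At}(y_t-\mathbf x_{At}'\hat{\boldsymbol\beta}_t)\big]. \tag{7}$$

**Theorem 4.** *Suppose that $\omega_\beta=\omega_\Sigma=\omega$, and that $\omega(h)/\sqrt h$ is nonincreasing. Then*

$$\epsilon_T+\Delta\asymp\epsilon_T+R_T .$$

*Moreover, with $\mu_0$ as in Theorem 1, the estimator defined by (6), (7) and (4) satisfies (5). It does not use knowledge of $\omega$.*

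**Remark 2.** The condition on $\omega$ holds for random walk moduli and for rougher ones. With steps of size $\delta$, both $\Delta$ and $R_T$ are of order $\delta$, up to $\epsilon_T$. Under exogeneity, effects of order $\delta^2+\epsilon_T$ can be selected, so selection can be much easier than tracking. Feedback into both paths removes this advantage.

## 6 Concluding remarks

For a bounded number of signals, and under Assumptions 1 to 3, we have determined the order of the weakest average effect that can be selected when parameters respond to past shocks. For Hölder-type moduli, the range of signal strengths obtained by CPS survives feedback, with pseudo-signals removed, exactly when one of the two paths is at least as smooth as a random walk. Otherwise part of that range is lost through a failure of identification. The optimal statistics use the full sample, as CPS recommend, but are built from down-weighted estimates.

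The results have limitations. Apart from Proposition 1, they give orders of magnitude and not sharp constants. The search in (4) is expensive unless $k$ is small or the covariates have been screened. Outside the setting of Theorem 4 the gain is chosen using the moduli, and in every setting a valid threshold requires a bound on the amount of instability. Finally, $\boldsymbol\Sigma_t$ is a conditional moment, so serial dependence in the covariates counts as instability. Sharper results may be possible when that dependence is modelled.

---

# Theory Supplement

Section S-1 proves the results of the paper. It relies on the main lemmas in Section S-2 and the supplementary lemmas in Section S-3.

**Additional notations and definitions.** In the upper bounds we fix $A\supseteq S$ with $|A|\le2k+1$, and $j\in A$. The vectors $\mathbf x_t$, $\boldsymbol\beta_t$ and the matrix $\boldsymbol\Sigma_t$ are restricted to $A$. Put $\mathbf v_t=\boldsymbol\Sigma_t^{-1}\boldsymbol\iota_j$ and

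$$(\mathbf a_t,\mathbf g_t,\mathbf c_t,\mathbf f_t)=\begin{cases}(\boldsymbol\beta_t,\ \mathbf x_ty_t,\ \mathbf v_t,\ \boldsymbol\iota_j)&\text{for recursion (I)},\\(\mathbf v_t,\ \boldsymbol\iota_j,\ \boldsymbol\beta_t,\ \mathbf x_ty_t)&\text{for recursion (II)}.\end{cases}$$

The paths $\mathbf a_t$ and $\mathbf c_t$ are bounded and $\mathcal F_{t-1}$-measurable, and

$$\mathbb E_{t-1}\mathbf g_t=\boldsymbol\Sigma_t\mathbf a_t,\qquad \mathbb E_{t-1}\mathbf f_t=\boldsymbol\Sigma_t\mathbf c_t,\qquad \mathbf c_t'\boldsymbol\Sigma_t\mathbf a_t=\beta_{jt}.$$

Both recursions take the form

$$\hat{\mathbf a}_{t+1}=\hat{\mathbf a}_t+\mu\boldsymbol\delta_t,\qquad \boldsymbol\delta_t=\mathbf g_t-\mathbf x_t\mathbf x_t'\hat{\mathbf a}_t=\boldsymbol\xi_t-\boldsymbol\Sigma_t\tilde{\mathbf a}_t,\qquad M(\mu)=\frac1T\sum_t\mathbf f_t'\hat{\mathbf a}_t, \tag{S.1}$$

where $\tilde{\mathbf a}_t=\hat{\mathbf a}_t-\mathbf a_t$ and $\boldsymbol\xi_t$ is a martingale difference. We always take $1\le h\le1/\epsilon_T$ and $\mu h\in\{\mu_0,2\mu_0\}$. Note that $h/T\le\epsilon_T\le1/h$.

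Let $W_\beta=d_\beta(h)+h^{-1}\sum_{i=1}^{h-1}d_\beta(i)$, and define $W_\Sigma$ in the same way. Write $(W_a,W_c)=(W_\beta,W_\Sigma)$ for recursion (I) and $(W_a,W_c)=(W_\Sigma,W_\beta)$ for recursion (II), and likewise for $\omega_a$ and $\omega_c$. Put $\bar{\mathbf a}_t=h^{-1}\sum_{i=0}^{h-1}\mathbf a_{t-i}$. Since $\|\mathbf v_t-\mathbf v_s\|\le\lambda^{-2}\|\boldsymbol\Sigma_t-\boldsymbol\Sigma_s\|$, Minkowski's inequality gives

$$\|\mathbf a_t-\bar{\mathbf a}_t\|_T+\|\mathbf a_t-\mathbf a_{t-h}\|_T\le CW_a,\qquad \mathbb EW_a^2\le4\omega_a^2(h). \tag{S.2}$$

The same holds for $\mathbf c_t$. The variables $W_a$ and $W_c$ do not depend on $A$ or $j$.

Let $n_0=\lceil(k+1)\kappa\rceil+3$. An event is *negligible* if its probability is at most $CT^{-n_0}$. There are $O(N^{k+1})$ pairs $(A,j)$, and we use $O(\log^2T)$ pairs of gains. All the negligible events below therefore have total probability at most $CT^{-2}$.

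## S-1 Proof of the Theorems

### S-1.1 Proof of Theorem 1

By Lemmas S.2 and S.3, outside an event of probability $CT^{-2}$,

$$|\hat b_j(A)-\bar\beta_j|\le X:=C\big\{\epsilon_T+W_c\,(h^{-1/2}+W_a)\big\} \tag{S.3}$$

for all $A\supseteq S$ with $|A|\le2k+1$ and all $j\in A$. Step 1 of the procedure ensures that $\omega_c(h)\le\omega_a(h)$. By (S.2) and the Cauchy–Schwarz inequality, $\mathbb EX\le C\{\epsilon_T+B(h)\}$.

The restriction $h\le1/\epsilon_T$ is harmless. Let $h_0=\lfloor1/\epsilon_T\rfloor$ and $h'>h_0$. Since $(\omega_\beta\wedge\omega_\Sigma)^2\le\omega_\beta\omega_\Sigma$,

$$B(h_0)\le\frac1{2h_0}+\frac32\,\omega_\beta(h_0)\omega_\Sigma(h_0)\le\epsilon_T+\frac32B(h').$$

Hence $\mathbb EX\le C(\epsilon_T+\Delta)$.

Suppose that (S.3) holds. Taking $A=S$ in (4) gives $\hat b_j\ge\bar\beta_j-X$. Taking $A'=S$ for each $A$ gives $\hat b_j\le\bar\beta_j+X$. Thus $\max_j|\hat b_j-\bar\beta_j|\le X$, and Markov's inequality yields the second inequality in (5). The first holds because $\bar\beta_j=0$ for $j\notin S$. ∎

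### S-1.2 Proof of Theorem 2

*(i)* The first term of $B(h)$ tends to zero as $h\to\infty$. So there is a smallest integer $H$ with $\omega_\beta(H)\omega_\Sigma(H)\ge\theta_0:=\Delta/2$. We check that

$$\theta_0\sqrt{h\wedge H}\le2\,[\omega_\beta(h)\wedge\omega_\Sigma(h)]\qquad\text{for all }h. \tag{S.4}$$

For $h<H$, the inequality $B(h)\ge\Delta$ gives $\omega_\beta(h)\wedge\omega_\Sigma(h)\ge\theta_0\sqrt h$. For $h\ge H\ge2$, use this bound at $H-1$ and monotonicity. For $H=1$, use $\omega_\beta\wedge\omega_\Sigma\ge\omega_\beta\omega_\Sigma\ge\theta_0$. Lemma S.4 now provides $P_0$ and $P_1$.

*(ii)* We may take $c\le1/4$. Then either $b\le c\Delta$ or $b\le\epsilon_T/4$.

Suppose that $b\le c\Delta$. The probability $\pi$ that $2\in\hat S$ is the same under $P_0$ and $P_1$. The two failure probabilities are at least $\pi$ and $1-\pi-1/4$. One of them is at least $3/8$.

Suppose that $b\le\epsilon_T/4$. Let the covariates be independent uniform signs. In model $j$, let the observations be independent, with $y_t\in\{-1/2,1/2\}$ and $\mathbb E(y_t\mid\mathbf x_t)=\epsilon_Tx_{jt}/4$. These $N$ stable models belong to $\mathcal P$, and success in model $j$ requires $\hat S=\{j\}$. The chi-square divergence of one observation from the model with zero coefficients is $\epsilon_T^2/4$. The Kullback–Leibler divergence of the sample is therefore at most $(\log N)/4$. By Lemma S.6(b), the failure probability is at least $3/4-\log2/\log N\ge1/3$ in one of these models. ∎

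### S-1.3 Proof of Theorem 3

*(i) Upper bound.* If either modulus vanishes at $h=1$, then $\Delta=0$ and Theorem 1 applies. Otherwise take $h=1$. Use recursion (I) if $\boldsymbol\Sigma_t$ is exogenous, and recursion (II) if $\boldsymbol\beta_t$ is exogenous. In both cases the weights $\mathbf w_t=\mu^{-1}(\mathbf c_t-\mathbf c_{t-1})$ of Lemma S.3 are $\mathcal F_0$-measurable. We bound $U(\mu)=T^{-1}\sum_t\mathbf w_t'\tilde{\mathbf a}_t$.

Define $\mathbf p_{T+1}=\mathbf 0$ and $\mathbf p_t=\mathbf w_t+(\mathbf I-\mu\boldsymbol\Sigma_t)\mathbf p_{t+1}$. For small $\mu_0$ we have $\|\mathbf I-\mu\boldsymbol\Sigma_t\|\le1-\mu\lambda$. Hence $\max_t\|\mathbf p_t\|\le C$ and $\|\mathbf p_t\|_T\le CW_c$. By (S.1),

$$\tilde{\mathbf a}_{t+1}=(\mathbf I-\mu\boldsymbol\Sigma_t)\tilde{\mathbf a}_t+\mu\boldsymbol\xi_t-(\mathbf a_{t+1}-\mathbf a_t).$$

Substituting for $\mathbf w_t$ and telescoping gives

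$$TU(\mu)=\mathbf p_1'\tilde{\mathbf a}_1-\sum_{t<T}\mathbf p_{t+1}'(\mathbf a_{t+1}-\mathbf a_t)+\mu\sum_{t<T}\mathbf p_{t+1}'\boldsymbol\xi_t. \tag{S.5}$$

The first two terms are at most $C+CTW_aW_c$ in absolute value. If $\boldsymbol\Sigma_t$ is exogenous, then $\mathbf p_{t+1}$ is $\mathcal F_0$-measurable, and the last term is $O(T\epsilon_T)$ outside a negligible event, by Lemma S.1(c).

Now let $\boldsymbol\beta_t$ be exogenous. In the following sums, terms dated after $T$ are omitted. Put

$$\mathbf p_{t+1}^0=\sum_{i\ge0}(\mathbf I-\mu\boldsymbol\Sigma_t)^i\mathbf w_{t+1+i}.$$

This vector is bounded and $\mathcal F_{t-1}$-measurable, so Lemma S.1(c) applies to $\sum_t\boldsymbol\xi_t'\mathbf p_{t+1}^0$. The vector $\mathbf p_{t+1}$ has the same form, with the power replaced by $(\mathbf I-\mu\boldsymbol\Sigma_{t+1})\cdots(\mathbf I-\mu\boldsymbol\Sigma_{t+i})$. The two matrices differ in norm by at most

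$$i(1-\mu\lambda)^{i-1}\sum_{r=1}^i\|\boldsymbol\Sigma_{t+r}-\boldsymbol\Sigma_{t+r-1}\|.$$

With $\phi=(1-\mu\lambda)^{1/3}$, it follows that $\|\mathbf p_{t+1}-\mathbf p_{t+1}^0\|\le Cw_t^*s_t^*$, where

$$w_t^*=\sum_{i\ge1}\phi^i\|\mathbf w_{t+i}\|,\qquad s_t^*=\sum_{i\ge1}\phi^i\|\boldsymbol\Sigma_{t+i}-\boldsymbol\Sigma_{t+i-1}\|.$$

Both sequences are bounded, $\|w_t^*\|_T\le CW_\beta$ and $\|s_t^*\|_T\le CW_\Sigma$. Let $\ell=\omega_\Sigma(1)/\omega_\beta(1)$ and $\alpha_t=(\ell w_t^{*2})\wedge1$. With $D_t$ and $V_t$ as in Lemma S.1,

$$s_t^*w_t^*\|\boldsymbol\xi_t\|\le s_t^{*2}/\ell+C\alpha_tD_t^2V_t .$$

When $\alpha_t<1$ this follows from $sz\le s^2/\ell+\ell z^2$, and when $\alpha_t=1$ it follows from boundedness.

The weights $\alpha_t$ are $\mathcal F_0$-measurable. Replace $D_t^2$ by its conditional mean, and then bound $V_t$ by (S.8) below. This shows that $\sum_t\alpha_tD_t^2V_t$ is at most $C\sum_t\alpha_t$ plus a martingale whose increments are bounded by $CD_t^2V_t$. By Lemma S.1(c), outside a negligible event,

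$$|U(\mu)|\le C\big\{\epsilon_T+W_\beta W_\Sigma+W_\Sigma^2/\ell+\ell W_\beta^2\big\}.$$

This bound holds in both cases. Its expectation is at most $C\{\epsilon_T+\omega_\beta(1)\omega_\Sigma(1)\}$. We conclude by Lemma S.3, as in the proof of Theorem 1.

*(i) Lower bound.* Apply Lemma S.4 with $H=1$ and $\theta_0=\omega_\beta(1)\omega_\Sigma(1)$, if this is positive. All paths in both models are then exogenous. The argument for Theorem 2(ii) completes the proof.

*(ii) Upper bound.* Use recursion (II) with $h=1$. The recursion does not involve $\boldsymbol\beta_t$, so Lemma S.1 remains valid. Since $\mathbf x_t\mathbf x_t'\hat{\mathbf v}_t=\boldsymbol\iota_j-(\hat{\mathbf v}_{t+1}-\hat{\mathbf v}_t)/\mu$, summation by parts gives

$$M(\mu)-\bar\beta_j=\frac1T\sum_t\hat{\mathbf v}_t'\mathbf x_tu_t+\frac1{\mu T}\sum_t(\boldsymbol\beta_t-\boldsymbol\beta_{t-1})'\hat{\mathbf v}_t-\frac{\boldsymbol\beta_T'\hat{\mathbf v}_{T+1}}{\mu T}.$$

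By Lemma S.1, this is at most $C\{\epsilon_T+d_\beta(1)\}$ in absolute value outside a negligible event. We conclude as before.

*(ii) Lower bound.* Take independent observations with uniform sign covariates, $y_t\in\{-1/2,1/2\}$ and $\mathbb E(y_t\mid\mathbf x_t)=\theta x_{2t}$, where $\theta=\omega_\beta(1)/2$. This is a stable model with $S=\{2\}$. It is also a model with $S=\{1\}$ and $\beta_{1t}=\theta x_{1t}x_{2t}$, for which $d_\beta(h)\le2\theta\le\omega_\beta(h)$. For $b\le\theta$, every procedure fails with probability at least $1/2$ in one of the two. The term $\epsilon_T$ is handled as in Theorem 2. ∎

### S-1.4 Proof of Theorem 4

Let $\tau=\inf_h\{h^{-1}+\omega^2(h)\}$. Replacing any $h$ by the largest element of $\mathcal H$ that does not exceed it shows that

$$\min_{h\in\mathcal H}\{h^{-1}+\omega^2(h)\}\le2(\epsilon_T+\tau). \tag{S.6}$$

*Step 1: $\Delta\asymp\tau$.* Both vanish if $\omega\equiv0$, so let $\omega(1)>0$. The inequality $2\omega(h)/\sqrt h\le h^{-1}+\omega^2(h)$ gives $\Delta\le3\tau/2$. Conversely, fix $h$ and write $B=B(h)$. If $h\ge1/B$, then $\tau\le2B$. Otherwise let $h'=\lceil1/B\rceil$, so that $h\le h'\le2/B$. Then

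$$\omega^2(h')\le h'\omega^2(h)/h\le h'B^2\le2B,$$

and $\tau\le3B$. Hence $\tau\le3\Delta$.

*Step 2: $R_T\le C(\epsilon_T+\tau)$.* By Assumption 1(c), the excess loss at date $t$ equals $\mathbb E[(\mathbf b_t-\boldsymbol\beta_t)'\boldsymbol\Sigma_t(\mathbf b_t-\boldsymbol\beta_t)]$. Use recursion (I) with $A=S$, and apply Lemma S.2 and (S.6).

*Step 3: $R_T\ge c\tau$.* Let $\omega(1)>0$, and let $H$ be the smallest integer with $\omega^2(H)\ge1/H$. If $H\ge2$, then $\omega^2(H)\le4\omega^2(H-1)\le8/H$. So $\tau\le9/H$ in all cases.

Let $n_t$ be an exogenous centred Gaussian process with autocovariances $\varrho_i/(25H)$, where $\varrho_i$ is given by Lemma S.5. Let $Z_t=n_t+e_t$, with independent standard normal $e_t$. Take independent uniform sign covariates and $y_t=x_{1t}(2+\operatorname{sgn}Z_t)/3$. Then $\beta_{1t}=[2+\Psi(n_t)]/3$, where $\Psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function. The $h$-period increment of $n_t$ has standard deviation at most $H^{-1/2}(h\wedge H)/H\le\omega(h)$. So the model is in $\mathcal P$.

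The covariance matrix $\boldsymbol\Gamma$ of $(n_1,\dots,n_T)$ has norm at most one. Given $Z=(Z_1,\dots,Z_T)$, the conditional covariance is $\boldsymbol\Gamma(\mathbf I+\boldsymbol\Gamma)^{-1}\succeq\boldsymbol\Gamma/2$. Let $n_t^*$ be a conditionally independent copy of $n_t$ given $Z$. Then $n_t+n_t^*$ and $n_t-n_t^*$ are independent centred Gaussian variables with variances at most one, and the second has variance at least $1/(25H)$. Since $\Psi'$ is bounded below on bounded sets,

$$\mathbb E\operatorname{Var}[\Psi(n_t)\mid Z]=\tfrac12\,\mathbb E[\Psi(n_t)-\Psi(n_t^*)]^2\ge c/H .$$

The observations are functions of $Z$ and independent signs. Thus every forecaster has excess loss at least $c/H$ at each date.

*Step 4: the data driven estimator.* Fix the gains. By Lemma S.1(c), outside a negligible event each criterion in (6) equals $T^{-1}\sum_t\tilde{\mathbf a}_t'\boldsymbol\Sigma_t\tilde{\mathbf a}_t+O(\epsilon_T)$, plus a term that does not depend on the gain. The summand in (7) has conditional mean

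$$\beta_{jt}-(\hat{\mathbf v}_t-\mathbf v_t)'\boldsymbol\Sigma_t(\hat{\boldsymbol\beta}_t-\boldsymbol\beta_t).$$

By the same lemma, (7) is within $O(\epsilon_T)$ of the average of these conditional means.

Outside an event of probability $CT^{-2}$, these statements hold for all gains on the grid, and therefore for the selected ones. By Lemma S.2, each selected recursion satisfies $\|\tilde{\mathbf a}_t\|_T^2\le C(h^{-1}+W_a^2)$ for every $h\in\mathcal H$. Hence

$$|\hat b_j(A)-\bar\beta_j|\le C(h^{-1}+W_\beta^2+W_\Sigma^2)\qquad\text{for every }h\in\mathcal H .$$

At the minimizer in (S.6), the right side has expectation at most $C(\epsilon_T+\tau)$. Step 1 and the last paragraph of the proof of Theorem 1 give (5). ∎

### S-1.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $Z_t=(x_t+y_t)/\sqrt2$, $n_t=\mathbb E_{t-1}Z_t$ and $V=\mathbb En_t^2$. Since the shocks are uncorrelated, $\mathbb E(m_{1t}m_{2t})=\theta$, and so $V\ge2\theta$. We also have $\mathbb EZ_t^2=1+\theta$, $\mathbb E(n_tZ_t)=V$ and $\mathbb E(n_{t+1}Z_t)=\mathbb E(Z_{t+1}Z_t)=0$. By the Cauchy–Schwarz inequality,

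$$\mathbb E(n_{t+1}n_t)=\mathbb E\Big[n_{t+1}\Big(n_t-\frac{VZ_t}{1+\theta}\Big)\Big]\le V\sqrt{1-\frac V{1+\theta}}\le\rho V .$$

Therefore $\mathbb E\|\mathbf m_{t+1}-\mathbf m_t\|^2\ge\mathbb E(n_{t+1}-n_t)^2\ge2V(1-\rho)\ge4\theta(1-\rho)$. In Example 1, $m_t$ has variance $\theta$ and first autocorrelation $\rho$, which gives equality.

If $\mathbf m_t$ is exogenous, then $\mathbb E(n_{t+1}n_t)=\mathbb E(n_{t+1}Z_t)=0$, and the bound becomes $4\theta$. It is attained by a common intercept drawn independently at each date with variance $\theta$. ∎

*Proof of Corollary 1.* The first and third rows follow from Theorem 3. For the second, let $s\le s'$ be the two exponents. If $s'\ge1/2$, then $\Delta\le B(1)\le2T^{-1/2}$. If $s'<1/2$, the first term of $B(h)$ decreases in $h$ and the second does not. They have the same order at $h\asymp T^{2s/(1+2s)}$, so that $\Delta\asymp T^{-(s+s')/(1+2s)}$. Finally, $(s+s')/(1+2s)\ge1/2$ if and only if $s'\ge1/2$. ∎

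## S-2 Main lemmas

**Lemma S.1.** *Let $V_t=1+\|\hat{\mathbf a}_t\|^2$ and $D_t=1+\|\mathbf x_t\|^2+u_t^2$. If $\mu_0$ is sufficiently small, the following hold.*

*(a) $\sup_t\mathbb EV_t^{8n_0}\le C$.*

*(b) Outside a negligible event, $T^{-1}\sum_tD_t^4V_t^2\le C$ and $\|\hat{\mathbf a}_{T+1}\|/(\mu T)\le C\epsilon_T$.*

*(c) If $\zeta_t$ is a martingale difference with $|\zeta_t|\le CD_t^2V_t$, then $|T^{-1}\sum_t\zeta_t|\le C\epsilon_T$ outside a negligible event. Here $V_t$ may be replaced by the sum of its values for two recursions.*

*Proof.* We have $\|\boldsymbol\delta_t\|\le CD_tV_t^{1/2}$ and $V_{t+1}-V_t=2\mu\hat{\mathbf a}_t'\boldsymbol\delta_t+\mu^2\|\boldsymbol\delta_t\|^2$. By Assumption 2,

$$2\,\mathbb E_{t-1}(\hat{\mathbf a}_t'\boldsymbol\delta_t)\le C\|\hat{\mathbf a}_t\|-2\lambda\|\hat{\mathbf a}_t\|^2\le C-\lambda V_t .$$

For integers $1\le p\le8n_0$, the binomial theorem gives

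$$\big|V_{t+1}^p-V_t^p-2p\mu V_t^{p-1}\hat{\mathbf a}_t'\boldsymbol\delta_t\big|\le C\mu^2D_t^{2p}V_t^p .$$

The constants so far do not depend on $\mu_0\le1/2$. For small $\mu_0$ we therefore obtain

$$V_{t+1}^p\le(1-\mu\lambda/2)V_t^p+C\mu+\mu\chi_{pt}, \tag{S.7}$$

where $\chi_{pt}=(V_{t+1}^p-\mathbb E_{t-1}V_{t+1}^p)/\mu$ is a martingale difference with $|\chi_{pt}|\le CD_t^{2p}V_t^p$. Taking expectations proves (a).

Let $r=4n_0$. By (a) and Assumption 2(a), the variables $\chi_{1t}$, $\chi_{2t}$ and $D_t^4V_t^2$ are bounded in $L^r$. Summing (S.7) with $p=2$ gives

$$\frac\lambda{2T}\sum_tV_t^2\le\frac1{\mu T}+C+\frac1T\sum_t\chi_{2t}.$$

By Lemma S.6(a) and Markov's inequality, the last average exceeds one with probability at most $CT^{-r/2}$. The same holds for the average of $(D_t^4-\mathbb E_{t-1}D_t^4)V_t^2$. This proves the first part of (b).

Iterating (S.7) with $p=1$ gives

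$$V_t\le C+\mu\sum_{s<t}(1-\mu\lambda/2)^{t-1-s}\chi_{1s}. \tag{S.8}$$

The last term has $L^r$ norm at most $C\sqrt\mu$. At $t=T+1$ it exceeds $\sqrt\mu\,T^{1/4}$ only on a negligible event. Outside that event, since $\mu\ge\mu_0T^{-1/2}$,

$$\frac{\|\hat{\mathbf a}_{T+1}\|}{\mu T}\le\frac{C+\sqrt\mu\,T^{1/4}}{\mu T}\le CT^{-1/2}.$$

For (c) we use the argument of Bercu and Touati (2008). The inequality $e^{z-z^2/2}\le1+z+z^2/2$ implies that, for every real $s$,

$$\mathbb E\exp\Big\{s\sum_t\zeta_t-\frac{s^2}2\sum_t(\zeta_t^2+\mathbb E_{t-1}\zeta_t^2)\Big\}\le1 .$$

Take $s=\pm\epsilon_T$. By Markov's inequality and (b), outside a negligible event,

$$\epsilon_T\Big|\sum_t\zeta_t\Big|\le n_0\log T+CT\epsilon_T^2\le CT\epsilon_T^2 .\qquad∎$$

**Lemma S.2.** *Outside a negligible event, $\|\tilde{\mathbf a}_t\|_T^2\le C(h^{-1}+W_a^2)$. Moreover, $\mathbb E\|\tilde{\mathbf a}_t\|_T^2\le C\{h^{-1}+\omega_a^2(h)\}$.*

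*Proof.* Set $\bar{\mathbf a}_{T+1}=\bar{\mathbf a}_T$, $\mathbf z_t=\hat{\mathbf a}_t-\bar{\mathbf a}_t$ and $\mathbf q_t=h(\bar{\mathbf a}_{t+1}-\bar{\mathbf a}_t)$. For $t<T$ we have $\mathbf q_t=\mathbf a_{t+1}-\mathbf a_{t+1-h}$, so $\|\mathbf q_t\|_T\le CW_a$. Since $\mathbf z_{t+1}=\mathbf z_t+\mu\boldsymbol\delta_t-\mathbf q_t/h$,

$$\|\mathbf z_{t+1}\|^2\le\|\mathbf z_t\|^2+2\mu\mathbf z_t'\boldsymbol\delta_t-\frac2h\mathbf z_t'\mathbf q_t+2\mu^2\|\boldsymbol\delta_t\|^2+\frac2{h^2}\|\mathbf q_t\|^2 .$$

In the second term, substitute $\boldsymbol\delta_t=\boldsymbol\xi_t-\boldsymbol\Sigma_t\mathbf z_t+\boldsymbol\Sigma_t(\mathbf a_t-\bar{\mathbf a}_t)$. Sum over $t$, divide by $\mu T$, and use (S.2) and $\mu\asymp1/h$. This gives

$$2\lambda\|\mathbf z_t\|_T^2\le\frac{Ch}T+\frac2T\sum_t\mathbf z_t'\boldsymbol\xi_t+CW_a\|\mathbf z_t\|_T+\frac Ch\|\boldsymbol\delta_t\|_T^2+CW_a^2 .$$

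The third term is at most $\lambda\|\mathbf z_t\|_T^2+CW_a^2$. By Lemma S.1, outside a negligible event the martingale term is $O(\epsilon_T)$ and $\|\boldsymbol\delta_t\|_T^2\le C$. Since $h/T\le\epsilon_T\le1/h$ and $\|\tilde{\mathbf a}_t\|_T\le\|\mathbf z_t\|_T+CW_a$, the first claim follows. For the second, take expectations in the last display. The martingale term has mean zero, and $\mathbb E\|\boldsymbol\delta_t\|^2\le C$. ∎

**Lemma S.3.** *For each gain $\mu$ define*

$$\mathbf w_t=\boldsymbol\Sigma_t(\mathbf c_t-\bar{\mathbf c}_t)+\frac{\mathbf c_t-\mathbf c_{t-h}}{\mu h},\qquad U(\mu)=\frac1T\sum_t\mathbf w_t'\tilde{\mathbf a}_t .$$

*Then $|U(\mu)|\le CW_c\|\tilde{\mathbf a}_t\|_T$. With $\mu=\mu_0/h$, the estimator (3) satisfies, outside a negligible event,*

$$\hat b_j(A)-\bar\beta_j=2U(2\mu)-U(\mu)+O(\epsilon_T).$$

*Proof.* The bound on $U(\mu)$ follows from (S.2). Since $\mathbf c_t'\boldsymbol\Sigma_t\mathbf a_t=\beta_{jt}$,

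$$\mathbf f_t'\hat{\mathbf a}_t-\beta_{jt}=(\mathbf f_t-\boldsymbol\Sigma_t\mathbf c_t)'\hat{\mathbf a}_t+(\mathbf c_t-\bar{\mathbf c}_t)'\boldsymbol\Sigma_t\tilde{\mathbf a}_t+\bar{\mathbf c}_t'\boldsymbol\Sigma_t\tilde{\mathbf a}_t .$$

By (S.1), $\boldsymbol\Sigma_t\tilde{\mathbf a}_t=\boldsymbol\xi_t-(\hat{\mathbf a}_{t+1}-\hat{\mathbf a}_t)/\mu$. Summation by parts, with $\hat{\mathbf a}_1=\mathbf 0$, gives

$$\sum_t\bar{\mathbf c}_t'(\hat{\mathbf a}_{t+1}-\hat{\mathbf a}_t)=\bar{\mathbf c}_T'\hat{\mathbf a}_{T+1}-\frac1h\sum_t(\mathbf c_t-\mathbf c_{t-h})'(\mathbf a_t+\tilde{\mathbf a}_t).$$

Let $\Lambda=(hT)^{-1}\sum_t(\mathbf c_t-\mathbf c_{t-h})'\mathbf a_t$. Combining these identities,

$$M(\mu)-\bar\beta_j=\frac\Lambda\mu+U(\mu)+\frac1T\sum_t\big[(\mathbf f_t-\boldsymbol\Sigma_t\mathbf c_t)'\hat{\mathbf a}_t+\bar{\mathbf c}_t'\boldsymbol\xi_t\big]-\frac{\bar{\mathbf c}_T'\hat{\mathbf a}_{T+1}}{\mu T}.$$

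Since $\bar{\mathbf c}_t$ is $\mathcal F_{t-1}$-measurable, the terms in square brackets are martingale differences. By Lemma S.1, the last two terms are $O(\epsilon_T)$ outside a negligible event. Apply the identity to the gains $\mu$ and $2\mu$, with the same $h$. The quantity $\Lambda$ does not depend on the gain, so it cancels in $2M(2\mu)-M(\mu)$. ∎

**Lemma S.4.** *Let $H\ge1$ and $0<\theta_0\le\omega_\beta(H)\omega_\Sigma(H)$ satisfy (S.4). Then there are models $P_0,P_1\in\mathcal P$ with the properties in Theorem 2(i), with $\theta_0$ in place of $\Delta$. If $H=1$, both paths are also exogenous under $P_0$.*

*Proof.* Let $0<\gamma\le1/8$ be a small absolute constant, and let $\varrho_i$ be as in Lemma S.5. Put

$$\theta=\gamma^2\theta_0,\qquad \mathbf J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathbf G=\gamma^2\begin{pmatrix}\omega_\Sigma^2(H)&0\\0&\omega_\beta^2(H)\end{pmatrix}.$$

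The matrix $\mathbf G-\theta\mathbf J$ is positive semi-definite, by the upper bound on $\theta_0$.

*Step 1: two representations of one Gaussian process.* In both models, let

$$\mathbf Z_t=\mathbf n_t+\mathbf e_t,\qquad \mathbf n_t=\mathbf m_t+\boldsymbol\nu_t,$$

where all processes are bivariate, centred, stationary and Gaussian.

Under $P_0$, the shocks $\mathbf e_t$ are independent $N(\mathbf 0,\mathbf I)$, and

$$\boldsymbol\nu_t=-\theta\,\mathbf J\sum_{i\ge1}\varrho_i\,\mathbf e_{t-i}.$$

The process $\mathbf m_t$ is exogenous, independent of the shocks, and has autocovariances $\varrho_i\mathbf G$. If $H=1$, then $\boldsymbol\nu_t=\mathbf 0$.

Under $P_1$, the shocks are independent $N(\mathbf 0,\mathbf I+\theta\mathbf J)$. The processes $\boldsymbol\nu_t$ and $\mathbf m_t$ are exogenous, and are independent of each other and of the shocks. The first has the same law as under $P_0$. The second has autocovariances $\varrho_i(\mathbf G-\theta\mathbf J)$.

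Let $\boldsymbol\Gamma_\nu(i)$ denote the autocovariances of $\boldsymbol\nu_t$. Under $P_0$, $\mathbb E(\boldsymbol\nu_{t+i}\mathbf e_t')=-\theta\varrho_i\mathbf J$ for $i\ge1$. Therefore, under both models,

$$\mathbb E(\mathbf Z_t\mathbf Z_t')=\mathbf I+\mathbf G+\boldsymbol\Gamma_\nu(0),\qquad \mathbb E(\mathbf Z_{t+i}\mathbf Z_t')=\varrho_i(\mathbf G-\theta\mathbf J)+\boldsymbol\Gamma_\nu(i),\quad i\ge1 .$$

So the process $\mathbf Z_t$ has the same law under both.

*Step 2: the size of the changes.* By Lemma S.5, each coordinate of $\boldsymbol\nu_{t+h}-\boldsymbol\nu_t$ has variance

$$\theta^2\Big\{\sum_{i=1}^h\varrho_i^2+\sum_{i\ge1}(\varrho_{i+h}-\varrho_i)^2\Big\}\le26\,\theta^2(h\wedge H).$$

By (S.4), its standard deviation is at most $2\gamma[\omega_\beta(h)\wedge\omega_\Sigma(h)]$. Every modulus satisfies $\omega(H)(h\wedge H)/H\le\omega(h)$. So Lemma S.5 also bounds the standard deviations of the coordinates of $\mathbf m_{t+h}-\mathbf m_t$ by $5\gamma\omega_\Sigma(h)$ and $5\gamma\omega_\beta(h)$. In both models, therefore,

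$$\operatorname{sd}(n_{1,t+h}-n_{1t})\le7\gamma\omega_\Sigma(h),\qquad \operatorname{sd}(n_{2,t+h}-n_{2t})\le7\gamma\omega_\beta(h). \tag{S.9}$$

From (S.4) we also have

$$\operatorname{Var}(n_{it})\le\gamma^2+\theta^2H\le2\gamma^2,\qquad \theta\le2\gamma^2\omega_\beta(1). \tag{S.10}$$

*Step 3: the regression.* Let $x_{1t}$ and $x_{3t},\dots,x_{Nt}$ be uniform signs, and let $\eta_t$ be a random sign with mean $1/2$. These variables are independent of each other, over time, and of the Gaussian processes. Define

$$x_{2t}=x_{1t}\,\eta_t\operatorname{sgn}Z_{1t},\qquad y_t=x_{1t}(2+\operatorname{sgn}Z_{2t})/3 .$$

By Step 1, the observations have the same law under $P_0$ and $P_1$. Let $\mathcal F_t$ be generated by the exogenous paths and by the shocks and signs up to date $t$.

The matrix $\boldsymbol\Sigma_t$ equals the identity except for $\sigma_{12,t}=\sigma_{21,t}=\Psi(n_{1t})/2$, where $\Psi=2\Phi-1$. Its eigenvalues are at least $1/2$. Since $x_{1t}x_{2t}$ takes only two values, the conditional mean of $x_{1t}y_t$ is affine in it. Hence

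$$\mathbb E(y_t\mid\mathcal F_{t-1},\mathbf x_t)=\beta_{1t}x_{1t}+\beta_{2t}x_{2t},\qquad \beta_{1t}=\frac{2+\Psi(n_{2t})}3-\frac{\beta_{2t}\Psi(n_{1t})}2,$$

and $|u_t|\le2/3$. Under $P_0$, the two coordinates of $\mathbf Z_t$ are conditionally independent, so $\beta_{2t}=0$. Under $P_1$, Lemma S.6(c) gives

$$\beta_{2t}=\frac{8}{3[4-\Psi^2(n_{1t})]}\int_0^\theta\varphi_2(n_{1t},n_{2t};r)\,dr .$$

As a function of $\mathbf n_t$, this is positive, at most $C\theta$, and Lipschitz with constant $C\theta$. It is at least $c\theta$ on $[-1,1]^2$. These constants are absolute.

It follows that in both models

$$\|\boldsymbol\beta_t-\boldsymbol\beta_s\|\le|n_{2t}-n_{2s}|+C\theta\|\mathbf n_t-\mathbf n_s\|,\qquad |\sigma_{12,t}-\sigma_{12,s}|\le|n_{1t}-n_{1s}| .$$

By (S.9) and (S.10), Assumption 3 holds if $\gamma$ is small enough. For such $\gamma$ we also have $\beta_{1t}\ge1/4$ and $\|\boldsymbol\beta_t\|\le2$. Both models therefore belong to $\mathcal P$.

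Finally, by (S.10), $\Pr(\mathbf n_t\notin[-1,1]^2)\le4\gamma^2\le1/16$. By Markov's inequality, $\mathbf n_t\in[-1,1]^2$ for at least half of the dates with probability at least $7/8$. Under $P_1$, this event implies $\bar\beta_2\ge c\gamma^2\theta_0/2$. ∎

## S-3 Supplementary lemmas

**Lemma S.5.** *For each integer $H\ge1$ there is an autocorrelation sequence $\varrho_i$ that vanishes for $|i|\ge H$ and satisfies, for all $i$ and all $h\ge1$,*

$$\sqrt{2(1-\varrho_h)}\le\frac{5(h\wedge H)}H,\qquad |\varrho_{i+h}-\varrho_i|\le\frac{5(h\wedge H)}H .$$

*Proof.* Let $\psi_l=\sqrt{2/(H+1)}\,\sin[\pi l/(H+1)]$ for $1\le l\le H$, and $\psi_l=0$ otherwise. Then $\sum_l\psi_l^2=1$. Put $\varrho_i=\sum_l\psi_l\psi_{l+i}$. At most $H+1$ first differences of $\psi$ are nonzero, and each is at most $\pi\sqrt2\,(H+1)^{-3/2}$ in absolute value. Their $\ell_2$ norm is thus at most $5/H$. The $\ell_2$ distance between $\psi$ and its shift by $h$ is then at most $(5h/H)\wedge2$. This distance equals $\sqrt{2(1-\varrho_h)}$, and it bounds $|\varrho_{i+h}-\varrho_i|$ by the Cauchy–Schwarz inequality. ∎

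**Lemma S.6.** *(a) If $\zeta_t$ is a martingale difference and $r\ge2$, then $\|\sum_t\zeta_t\|_{L^r}\le C_r(\sum_t\|\zeta_t\|_{L^r}^2)^{1/2}$.*

*(b) Suppose that the laws $Q_1,\dots,Q_N$ have Kullback–Leibler divergence at most $D$ from some law $Q$. Then any estimator of the index errs with probability at least $1-(D+\log2)/\log N$ under one of them.*

*(c) Let $(Z_1,Z_2)$ be Gaussian with means $(n_1,n_2)$, unit variances and correlation $\theta$. Then $\operatorname{Cov}(\operatorname{sgn}Z_1,\operatorname{sgn}Z_2)=4\int_0^\theta\varphi_2(n_1,n_2;r)\,dr$, where $\varphi_2(\cdot,\cdot\,;r)$ is the standard bivariate normal density with correlation $r$.*

*Proof.* Part (a) is Burkholder's (1973) inequality followed by Minkowski's inequality. Part (b) is Fano's inequality (Tsybakov, 2009, Section 2.7.1). Part (c) follows by integrating Plackett's (1954) identity, which states that the derivative of the bivariate normal distribution function with respect to the correlation equals the density. ∎
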